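# Agreement of Empirical Bayes and Full Bayes Discoveries for Global-Local Shrinkage Priors in the Sparse Normal Means Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A global-local prior such as the horseshoe yields a multiple testing rule that rejects a hypothesis when its posterior shrinkage weight exceeds $1/2$. The global parameter can be replaced by its maximum marginal likelihood estimator (MMLE), or it can be integrated out against a hyperprior. We ask how many individual decisions depend on this choice.

For a broad class of priors with tail index $a\in(0,1)$, we prove that the expected number of such decisions is bounded, uniformly over nearly black vectors, however many discoveries are made. When the number of discoveries diverges, the number of disagreements is asymptotically Poisson with an explicit mean. For the horseshoe with a truncated half-Cauchy hyperprior, this mean is at most $1/(2\pi)$, and the constant is sharp.

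We next consider the two-groups framework of Bogdan et al. (2011). There the two lists of discoveries are identical with probability tending to one, and the two Bayes risks, both of which diverge, differ by $o(1)$. We find the leading terms of the probability of disagreement and of the difference in risk. Both vanish for hyperpriors that behave like $\tau^{a-1}$ near zero.

## 1 Introduction

Many modern experiments screen a very large number of effects, few of which are real, and report a list of discoveries. The standard mathematical setting for such problems is the normal means model
$$X_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with independent $\mathcal N(0,1)$ errors. We test $H_{0i}:\theta_i=0$ simultaneously for all $i$. The mean vector belongs to the class $l_0[q_n]$ of vectors with at most $q_n=o(n)$ non-zero coordinates.

One-group priors describe sparsity without a point mass at zero. They take the form
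$$\theta_i\mid\lambda_i,\tau\overset{ind}{\sim}\mathcal N(0,\lambda_i^2\tau^2),\qquad \lambda_i^2\overset{iid}{\sim}\pi_1,\qquad \pi_1(t)=Kt^{-a-1}L(t),\tag{2}$$
with $L$ slowly varying. Write $\kappa_i=1/(1+\lambda_i^2\tau^2)$. Carvalho et al. (2010) suggested rejecting $H_{0i}$ when the posterior mean of $1-\kappa_i$ exceeds $1/2$. Datta and Ghosh (2013), Ghosh et al. (2016) and Ghosh and Chakrabarti (2017) compared this rule with the Bayes Oracle of Bogdan et al. (2011). In their theory, $\tau$ is either tuned to the sparsity or estimated by counting large observations.

The marginal likelihood offers two other ways of learning $\tau$. One can plug in its maximizer $\widehat\tau_n$, or one can combine it with a hyperprior. Van der Pas et al. (2017) proved posterior contraction for both approaches under the horseshoe. Paul and Chakrabarti (2022) extended this to three parameter beta normal priors. They also bounded the Bayes risk of the full Bayes testing rule for hyperpriors concentrated near $1/n$. Paul et al. (2025) studied the sharp minimaxity of related rules. The two approaches produce the rejection sets
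$$\mathcal R^{\rm EB}=\{i:E(1-\kappa_i\mid X_i,\widehat\tau_n)>\tfrac12\},\qquad \mathcal R^{\rm FB}=\{i:E(1-\kappa_i\mid \mathbf X)>\tfrac12\}.\tag{3}$$

The parallel treatment of the two approaches by Paul and Chakrabarti (2022) suggests a question that risk bounds do not answer. *If two analysts apply the rules (3) to the same data, do they report the same list?* Two rules can be optimal to first order and still disagree on a diverging number of hypotheses.

Several earlier results bear on this question. Scott and Berger (2010) showed that empirical and full Bayes variable selection can differ substantially; see also Dutta et al. (2015). Kass and Steffey (1989) expanded the difference between the two posterior means in regular hierarchical models. Petrone et al. (2014) and Rizzelli et al. (2024) studied merging of the posterior distributions. For the horseshoe, Banerjee et al. (2026) located the MMLE with its sharp constant, and Wakayama (2026) located the posterior of $\tau$ up to a constant factor. With $N$ discoveries, however, a relative change of order $1/N$ in $\tau$ can already alter the list. So a much finer comparison is needed, in a misspecified model whose parameter drifts to the boundary. We know of no earlier result that counts the disagreements between the rules (3).

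Theorem 1 shows that the expected number of disagreements is bounded, with no condition on the sizes of the signals. Theorem 2 gives its limiting distribution. For the horseshoe with a truncated half-Cauchy hyperprior and a diverging number of discoveries, the lists coincide with asymptotic probability at least $e^{-1/(2\pi)}\approx0.853$, and this cannot be improved. Theorem 3 treats the two-groups model and identifies which rule has the smaller Bayes risk.

Section 2 contains the results for a fixed sparse mean vector, and Section 3 those for the two-groups model. Section 4 has some concluding remarks. All proofs are in the Appendix.

### 1.1 Notations

The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $c$ and $M$ denote positive constants, which may change from line to line and do not depend on $n$, on $\boldsymbol\theta$ or on the data. We write $A\lesssim B$ for $A\le MB$, $A\asymp B$ for $A\lesssim B\lesssim A$, and $A\sim B$ for $A/B\to1$. The positive and negative parts of $x$ are $x^+$ and $x^-$. Finally, $\tau_n(q)=(q/n)^{1/(2a)}\sqrt{\log(n/q)}$.

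## 2 Agreement of the two rules over nearly black vectors

We work throughout under the following assumption on the local prior.

**Assumption 1.** In (2), $0<a<1$. The function $L$ is positive, measurable and bounded, and $L(t)=1+O(t^{-\eta})$ as $t\to\infty$ for some $\eta>0$.

This covers the three parameter beta normal priors with $a<1$, for which $L(t)=(1+1/t)^{-a-\alpha}$. The horseshoe is the case $a=\alpha=1/2$. It also covers Student priors with $2a$ degrees of freedom, where $L(t)=e^{-c/t}$, and generalized double Pareto priors with shape $2a$, where $L(t)\propto\int_0^\infty u^ae^{-u-c\sqrt{u/t}}\,du$.

Both rules use the same range for $\tau$.

**(C1)** The MMLE is computed over $\mathcal T_n=[n^{-1/(2a)},\bar\tau_n]$, where $1/\log n\le\bar\tau_n\le1$. Moreover, $1\le q_n=o(n)$ and $\tau_n(q_n)=o(\bar\tau_n)$.

**(C2)** The hyperprior is the normalized restriction to $\mathcal T_n$ of a fixed, positive, continuously differentiable function $\pi_2$ on $(0,1]$. For some $b>0$,
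$$\tau\pi_2'(\tau)/\pi_2(\tau)\to 2ab-1\quad\text{as }\tau\to0.$$

For $a=1/2$, condition (C1) includes the interval $[1/n,1/\log n]$ of Paul and Chakrabarti (2022) and the interval $[1/n,1]$ of van der Pas et al. (2017). If $\bar\tau_n=1$, every $q_n=o(n)$ is allowed. Condition (C2) says that $w=\tau^{2a}$ has a density that behaves like $w^{b-1}$ near zero. For $a=1/2$, the half-Cauchy and uniform hyperpriors have $b=1$.

The function $E(1-\kappa_i\mid x,\tau)$ increases with $|x|$, because its derivative with respect to $x^2/2$ is the posterior variance of $\kappa_i$. The same holds for its average over the posterior of $\tau$. Hence each rule in (3) rejects the largest observations, and one rejection set always contains the other. We put
$$D_n=|\mathcal R^{\rm FB}|-|\mathcal R^{\rm EB}|,$$
so that $|D_n|$ is the number of hypotheses on which the rules disagree.

### 2.1 A uniform bound

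**Theorem 1.** *Suppose $\mathbf X\sim\mathcal N_n(\boldsymbol\theta_0,\mathbf I_n)$. Under Assumption 1, (C1) and (C2),*
$$\limsup_{n\to\infty}\ \sup_{\boldsymbol\theta_0\in l_0[q_n]}\mathbb E_{\boldsymbol\theta_0}|D_n|<\infty .$$

In particular, the expected numbers of misclassifications of the two rules differ by $O(1)$, uniformly over $l_0[q_n]$. By the triangle inequality, the theorem also applies to two full Bayes rules with different hyperpriors satisfying (C2).

**Remark 1.** The proof has two parts. First, on the scale of $x^2/2$, the two cut-offs differ by $O(1/\widehat J)$, where $\widehat J$ is essentially the observed information for $\log\tau$. This uses a Laplace expansion in the manner of Lindley (1980), and a comparison with the spike and slab score studied by Johnstone and Silverman (2004). Second, $\widehat J$ is at least a fixed multiple of the number of discoveries. We then count the observations between the cut-offs by a leave-one-out argument, modelled on proofs of false discovery rate control such as that of Benjamini and Yekutieli (2001).

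### 2.2 The limiting distribution

Let $\tau_*$ maximize the expected marginal log-likelihood over $\mathcal T_n$. The half-thresholding rule with $\tau=\tau_*$ rejects when $|X_i|$ exceeds a non-random cut-off $\zeta_*$. Define
$$N_n=\sum_{i=1}^nP(|X_i|>\zeta_*),\qquad r_i=\min\Big\{\frac{|\theta_{0i}|}{\zeta_*},1\Big\},\qquad \langle h\rangle=\frac1{N_n}\sum_{i=1}^nh(r_i)P(|X_i|>\zeta_*).$$
Thus $N_n$ is the expected number of discoveries of that rule, and $\langle\cdot\rangle$ is an average over those discoveries. For $0\le r\le1$, let
$$G(r)=\Gamma(1+r)\Gamma(2-r),$$
which equals $\pi r(1-r)/\sin(\pi r)$ for $0<r<1$. Put
$$\mu_n=\frac{\langle1-r\rangle}{\langle G\rangle}\Big(b-1+\frac{\langle rG\rangle}{2\langle G\rangle}\Big).\tag{4}$$

**Theorem 2.** *In the set-up of Theorem 1, let $\boldsymbol\theta_0\in l_0[q_n]$ be any sequence for which $N_n\to\infty$. Then*
$$\mathbb E D_n^{+}=\mu_n^{+}+o(1),\qquad \mathbb E D_n^{-}=\mu_n^{-}+o(1).$$
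*Moreover, the total variation distance between the laws of $D_n$ and $\operatorname{sign}(\mu_n)\cdot\mathrm{Poisson}(|\mu_n|)$ tends to zero.*

Lemma 1 below gives $\zeta_*\le\sqrt{2\log n}+o(1)$. So $N_n\to\infty$ holds, for example, whenever the number of coordinates with $|\theta_{0i}|\ge\sqrt{2\log n}$ diverges.

**Corollary 1.**

*(i) For each $r\in(0,1)$ there is a sequence satisfying the conditions of Theorem 2 for which*
$$\mu_n\to\frac{\sin\pi r}{\pi r}\Big(b-1+\frac r2\Big).$$
*Hence no hyperprior satisfying (C2) gives $P(D_n=0)\to1$ along all sparse sequences.*

*(ii) Let $b=1$, as for the horseshoe with a truncated half-Cauchy hyperprior. Under the conditions of Theorem 2, $P(\mathcal R^{\rm EB}\subseteq\mathcal R^{\rm FB})\to1$, and*
$$\limsup_{n\to\infty}\mathbb E|D_n|\le\frac1{2\pi},\qquad \liminf_{n\to\infty}P(\mathcal R^{\rm EB}=\mathcal R^{\rm FB})\ge e^{-1/(2\pi)}.$$
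*Both bounds are attained by the sequence in (i) with $r=1/2$.*

**Remark 2.** Signals near the cut-off have $r_i$ close to one and contribute almost nothing to the factor $\langle1-r\rangle$. The bounds in (ii) are attained instead when the discoveries come from many weak signals, each half as large as the cut-off.

## 3 Comparison of the two rules in the two-groups model

Now let the means be random, with
$$\theta_i\overset{iid}{\sim}(1-p)\delta_0+p\,\mathcal N(0,\psi^2).\tag{5}$$
We use the asymptotic framework of Bogdan et al. (2011).

**Assumption 2.** $p\to0$, $\psi^2\to\infty$, and $\psi^{-2}\log\{\psi^2(1-p)^2/p^2\}\to C\in(0,\infty)$.

The Bayes risk of a rule is its expected number of misclassifications. Bogdan et al. (2011) showed that the smallest possible Bayes risk is $np\{2\Phi(\sqrt C)-1\}(1+o(1))$. Let $\mathrm{Risk}^{\rm EB}$ and $\mathrm{Risk}^{\rm FB}$ be the Bayes risks of the rules (3), and put
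$$\Lambda(C)=\frac{\sqrt C\,\phi(\sqrt C)}{2\{1-\Phi(\sqrt C)\}}.$$

**Theorem 3.** *Let the data follow (1) and (5). Suppose that Assumptions 1 and 2 and (C2) hold, that (C1) holds with $q_n=\lceil2np\rceil$, and that $np/\log n\to\infty$. Then*
$$P(\mathcal R^{\rm EB}\ne\mathcal R^{\rm FB})=\frac{|b-\frac12|\,\{a+\Lambda(C)\}+o(1)}{\log(1/p)},\tag{6}$$
*and $\mathbb E|D_n|$ has the same expansion. Moreover,*
$$\mathrm{Risk}^{\rm FB}-\mathrm{Risk}^{\rm EB}=\frac{(b-\frac12)\,\{a-\Lambda(C)\}+o(1)}{\log(1/p)}.\tag{7}$$

The conditions on $p$ hold when $p\propto n^{-\epsilon}$ with $0<\epsilon<1$. Both risks then grow polynomially in $n$, while their difference tends to zero.

**Remark 3.** The function $\Lambda$ increases from $0$ to $\infty$ and equals $1/2$ at $C_0\approx0.565$. For the horseshoe with a truncated half-Cauchy hyperprior, the full Bayes rule therefore has eventually the smaller risk if $C>C_0$, and the larger risk if $C<C_0$.

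**Remark 4.** The leading term in (6) vanishes exactly when $b=1/2$, for instance when $\pi_2(\tau)=\tau^{a-1}$. For the horseshoe this hyperprior is $\tau^{-1/2}$.

Here is an informal explanation, which the proof does not use. With $N$ strong signals, the marginal likelihood is roughly $w^Ne^{-Aw}$ for some $A$, where $w=\tau^{2a}$. The full Bayes rule judges a borderline observation using the posterior mean of $w$ given the others, which is $(N+b)/A$. In the likelihood equation that observation counts as half a signal, so the MMLE is $(N+\frac12)/A$.

## 4 Concluding remarks

For the half-thresholding rule, the choice between maximizing and integrating the marginal likelihood affects a bounded number of decisions on average. Whether it affects any decision in the limit depends on the weak signals, through (4).

Our arguments need $a<1$, a slowly varying function with a finite positive limit, and a truncated range for $\tau$. Theorem 1 covers mean vectors that produce only a bounded number of discoveries, but we do not determine the best constant in that regime. Theorem 3 excludes $p\propto1/n$. We also give no rates for the error terms, so the constants in Corollary 1 are not finite-sample guarantees.

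## A Appendix

Put $y=x^2/2$, $Y_i=X_i^2/2$, $w=\tau^{2a}$ and $v=\log w$. The interval $\mathcal T_n$ becomes $[\underline v,\bar v]$, with $\underline v=-\log n$. Let $\varpi$ be the prior density of $v$. By (C2), $(\log\varpi)'$ is bounded and tends to $b$ as $v\to-\infty$.

Let $f(v,y)$ be the marginal density of $X_i$ given $\tau$, divided by $\phi(x)$. Define
$$m=\partial_v\log f,\qquad \omega=\partial_y\log f=E(1-\kappa_i\mid x,\tau),$$
$$\beta(y)=K\,\Gamma(a+\tfrac12)\,e^y(2+y)^{-a-1/2},\qquad s(v,y)=\frac{w\beta(y)}{1+w\beta(y)}.$$
Note that $\frac14\le(\log\beta)'\le1$ and that $(\log\beta)'\to1$ as $y\to\infty$. We write $\sigma(u)=e^u/(1+e^u)$. After decreasing $\eta$, we may assume that $a+\eta<1$ and $|L(t)-1|\lesssim t^{-\eta}$ for all $t>0$.

### A.1 Lemmas related to a single observation

**Lemma 1.**

*(i) Uniformly in $v\le0$ and $y\ge0$, the functions $m$, $\omega$ and $\partial_ym$ are $O(s)$, and*
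$$\partial_vm=m-m^2+O(\tau^{2\eta}s),\qquad \partial_v^2m=m-3m^2+2m^3+O(\tau^{2\eta}s).$$

*(ii) $m/s\to1$ as $v\to-\infty$ and $y\to\infty$ jointly. For all sufficiently negative $v$ and all $y$, we have $s\le2m+Mw$.*

*(iii) As $v\to-\infty$, uniformly in $y$, both $m$ and $\omega$ equal $s+o(1)$. Both $\partial_y\omega$ and $\partial_v\omega$ equal $s(1-s)+o(1)$, and $\partial_v^2\omega=s(1-s)(1-2s)+o(1)$.*

*(iv) For sufficiently negative $v$, the equation $\omega(v,y)=\frac12$ has a unique root $y=T(v)$. As $v\to-\infty$, we have $w\beta(T(v))\to1$, $T(v)=|v|+O(\log|v|)$ and $T'(v)\to-1$.*

*Proof.* For $\xi>0$, put $z=\xi/(1+\xi)$ and $h(\xi)=(1-z)^{1/2}e^{yz}$. Then $f=E\,h(\lambda^2\tau^2)$. For $0\le j\le2$ and $0\le k\le3$, let $h_{jk}=(a^{-1}\xi\partial_\xi)^k\partial_y^j(h-1)$. Differentiating under the expectation gives
$$\partial_v^k\partial_y^j(f-1)=Kw\int_0^\infty h_{jk}(\xi)\,\xi^{-a-1}L(\xi/\tau^2)\,d\xi.\tag{8}$$
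Since $\xi\partial_\xi=z(1-z)\partial_z$, induction gives $|h_{jk}|\lesssim z\{1+y(1-z)\}^kh$ for $(j,k)\ne(0,0)$. So for any fixed $a'\in(0,1)$,
$$\int_0^\infty|h_{jk}|\,\xi^{-a'-1}d\xi\lesssim\int_0^1e^{yz}z^{-a'}(1-z)^{a'-\frac12}\{1+y(1-z)\}^kdz\lesssim \frac{e^y}{(2+y)^{a'+1/2}}.\tag{9}$$
The final bound also holds for $h_{00}(\xi)=a\int_0^\xi h_{01}(t)\,dt/t$, by Fubini's theorem.

Integration by parts shows that $B_j(y)=K\int h_{jk}\,\xi^{-a-1}d\xi$ does not depend on $k$. By (9), $|B_j|\lesssim\beta$. To find its behaviour as $y\to\infty$, take $k=0$. The range $z\le\frac12$ contributes $O((1+y)e^{y/2})$. On the remaining range we substitute $u=y(1-z)$ and obtain $B_j\sim\beta$. Now (8), and (9) with $a'=a+\eta$, give
$$\partial_v^k\partial_y^j(f-1)=wB_j(y)+O(\tau^{2\eta}w\beta(y)).\tag{10}$$

For $v\le0$ we have $f\ge E(1+\lambda^2)^{-1/2}$. Also $L\ge\frac12$ on some interval $[t_0,\infty)$, so $f\ge\frac12Kw\int_{t_0}^\infty h\,\xi^{-a-1}d\xi\ge cw\beta$. Thus $f\asymp1+w\beta$.

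For $(j,k)\ne(0,0)$, put $f_{jk}=\partial_v^k\partial_y^jf/f$. By (10), $f_{jk}=O(s)$ and $f_{0k}=m+O(\tau^{2\eta}s)$. Also $f_{jk}/s\to1$ as $v\to-\infty$ and $y\to\infty$. For bounded $y$, both $f_{jk}$ and $s$ are $O(w)$. Hence $f_{jk}=s+o(1)$ uniformly in $y$. Parts (i)–(iii) follow on writing the derivatives of $\log f$ as polynomials in the $f_{jk}$. Part (iv) follows from (iii), the strict monotonicity of $\omega$ in $y$, and the implicit function theorem. ∎

For $X\sim\mathcal N(\theta,1)$, let $g_\theta$ be the density of $Y=X^2/2$, and let $Q_\theta(y)=P_\theta(Y>y)$.

**Lemma 2.**

*(i) Uniformly in $\theta$ and $y\ge1$,*
$$g_\theta(y)/Q_\theta(y)=(1-|\theta|/\sqrt{2y})^++O(y^{-1/2}).$$

*(ii) Let $v\to-\infty$, $T=T(v)$ and $r=\min(|\theta|/\sqrt{2T},1)$. Uniformly in $\theta$, and for any $u\to0$,*
$$\frac{g_\theta(T+u)}{Q_\theta(T)}=1-r+o(1),\qquad \frac{E_\theta s^2}{Q_\theta(T)}=G(r)+o(1),\qquad \frac{E_\theta s^3}{Q_\theta(T)}=\frac{1+r}2G(r)+o(1).$$
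*If $r$ is bounded away from zero, then $E_\theta s\lesssim Q_\theta(T)$.*

*(iii) $-E_0m\sim TQ_0(T)/a$ as $v\to-\infty$, and $-E_0m\asymp w(1+|v|)^{-a}$ for all $v\le0$.*

*Proof.* (i) The normal hazard rate $H=\phi/(1-\Phi)$ satisfies $x^+\le H(x)\le x^++1$ and $0<H'<1$. Take $\theta\ge0$. The hazard rate of $|X|$ at $x$ is a weighted average of $H(x-\theta)$ and $H(x+\theta)$, and the second weight is at most $e^{-x\theta}$. Since $2\theta e^{-x\theta}\le1/x$, this hazard rate is $(x-\theta)^++O(1)$ for $x\ge1$. Dividing by $x=\sqrt{2y}$ proves (i).

(ii) It suffices to consider sequences along which $r$ converges. For fixed $u$, part (i) gives $Q_\theta(T+u)/Q_\theta(T)=e^{-(1-r)u}+o(1)$, and Lemma 1(iv) gives $s(v,T+u)\to\sigma(u)$. For any fixed $\delta>0$ and $-T\le u\le0$, the same two facts give
$$Q_\theta(T+u)\lesssim e^{(1-r+\delta)|u|}Q_\theta(T),\qquad s(v,T+u)\lesssim e^{-(1-\delta)|u|}.\tag{11}$$
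For bounded values of $T+u$, we use here that $Q_\theta\ge Q_0$. For $u\ge0$ we have $1-s(v,T+u)\lesssim e^{-u/4}$. Integration by parts gives
$$E_\theta s^k=s(v,0)^k+\int_0^\infty k\,s^k(1-s)(\log\beta)'\,Q_\theta\,dy.$$
For $k=2,3$, dominated convergence shows that $E_\theta s^k/Q_\theta(T)$ differs by $o(1)$ from
$$\int_{\mathbb R}k\,\sigma^k(1-\sigma)e^{-(1-r)u}du=\frac{\Gamma(k-1+r)\Gamma(2-r)}{\Gamma(k)}.$$
For $k=1$ and $r\ge3\delta$, the bounds (11) give the last assertion. The formula for $g_\theta$ is immediate from (i).

(iii) We have $f=E\exp(x\theta-\theta^2/2)$, where the expectation is over the prior and $\theta$ is proportional to $\tau$. Hence $\tau\partial_\tau f=x\partial_xf-\partial_x^2f$. With $d(x)=\partial_x\log f=x\omega$, this reads $2am=xd-d'-d^2$. Stein's identity gives $E_0[Xd-d']=0$, so
$$-E_0m=a^{-1}E_0[Y\omega^2]>0.$$
Since $g_0(y)=e^{-y}/\sqrt{\pi y}$ and $\omega\lesssim s$, dominated convergence gives
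$$\frac{E_0[Y\omega^2]}{Tg_0(T)}=\int_{-T}^\infty\omega(v,T+u)^2e^{-u}\sqrt{1+u/T}\,du\to\int_{\mathbb R}\sigma^2e^{-u}du=1.$$
Finally, $Q_0(T)\sim g_0(T)\asymp w|v|^{-a-1}$. On bounded ranges of $v$, the second assertion follows from continuity and positivity. ∎

For the horseshoe, part (iii) recovers the expansion of the expected score at $\theta=0$ in van der Pas et al. (2017).

### A.2 Lemmas related to the MMLE and the posterior of $\tau$

For a vector $\mathbf y\in[0,\infty)^n$, define
$$S(v)=\sum_im(v,y_i),\qquad J(v)=\sum_is(v,y_i)^2,\qquad J_3(v)=\sum_is(v,y_i)^3.$$
Thus $S$ is the derivative of the marginal log-likelihood. For $u\ge0$ we have $J(v)\le J(v+u)\le e^{2u}J(v)$, and the same holds for $J_3$ with $e^{3u}$. The expectations of these functions at $\mathbf y=\mathbf Y$ are denoted by $\bar S$, $\bar J$ and $\bar J_3$.

Let $v_1$ be the value of $v$ corresponding to $\tau=\max\{(\tau_n(q_n)\bar\tau_n)^{1/2},(\log n)^{-2}\}$, and put $d_n=e^{v_1}|v_1|^{-a}$. By (C1), for large $n$,
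$$v_1\to-\infty,\qquad \bar v-v_1\to\infty,\qquad d_n\ge(\log n)^{-5},\qquad q_n=o(nd_n).$$
The last relation holds because $e^v|v|^{-a}\sim q_n/n$ at $\tau=\tau_n(q_n)$. We call $\mathbf y$ *regular* if
$$S(v)\le-\sqrt n\ \text{ on }[v_1,0],\qquad J(v)\ge nw|v|^{-7}\ \text{ on }[\underline v,v_1+1].\tag{12}$$
Let $\mathcal G_k$ be the set of vectors that are regular and remain regular under every change of at most $k$ coordinates. All statements below are for sufficiently large $n$.

**Lemma 3.** *For fixed $k$, we have $P(\mathbf Y\in\mathcal G_k)\ge1-n^{-2}$ for all $\boldsymbol\theta_0\in l_0[q_n]$. The functions $\bar S$ and $\bar J$ also satisfy (12).*

*Proof.* On $[v_1,0]$, Lemmas 1(i) and 2(iii) give $\bar S\le-cnd_n+Mq_n\le-\frac12cnd_n$. The summands of $S$ and their derivatives are bounded. Apply Hoeffding's inequality on a grid of mesh $1/n$. With probability $1-o(n^{-2})$, it gives $|S-\bar S|\le n^{2/3}$ throughout $[v_1,0]$. Changing $k$ coordinates changes $S$ by $O(1)$. This proves the first part of (12).

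For each integer $v\in[\underline v-1,v_1+1]$, put $y_v=T(v)-4\log|v|$. Then $s(v,y_v)\ge c|v|^{-4}$ and $Q_0(y_v)\ge cwv^2$. The number of null coordinates with $Y_i>y_v$ is binomial, with mean at least a constant multiple of $nwv^2\ge c(\log n)^2$. By Chernoff's bound, with probability $1-o(n^{-2})$, this number exceeds $cnwv^2+k$ for all such $v$. Then $J(v)\ge cnw|v|^{-6}$, even after $k$ changes. Monotonicity of $J$ extends this to non-integer $v$. Taking expectations gives the same bound for $\bar J$. Since $|v|\ge|v_1|-1\to\infty$, the second part of (12) follows. ∎

Write $\widehat v$ for the MMLE of $v$, and put $\widehat J=J(\widehat v)$ and $\widehat J_3=J_3(\widehat v)$.

**Lemma 4.** *The following hold uniformly over regular vectors.*

*(i) On $[\underline v,v_1+1]$,*
$$S'=S-J+o(J+|S|),\qquad S''=S-3J+2J_3+o(J+|S|).$$

*(ii) The MMLE is unique and $\widehat v<v_1$. Also $S>0$ on $[\underline v,\widehat v)$ and $S<0$ on $(\widehat v,0]$.*

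*(iii) If $\widehat J$ exceeds a sufficiently large constant, then $\widehat v\ge\underline v+1$, $S(\widehat v)=0$, and $|S(\widehat v+u)|\asymp\widehat J|u|$ for $|u|\le1$.*

*(iv) If $v'\in[\underline v+1,v_1]$ and $|S(v')|\le\varepsilon_nJ(v')$ with $\varepsilon_n\to0$, then $|\widehat v-v'|\le2\varepsilon_n$.*

*The same statements hold for $\bar S,\bar J,\bar J_3$, with $v_*=2a\log\tau_*$ in place of $\widehat v$.*

*Proof.* Fix $\delta>0$. By Lemma 1(i) and (ii), there is a constant $M_\delta$ such that $|m^k-s^k|\le\delta s^2+M_\delta w^2$ for $k=2,3$ and $v\le v_1+1$. Lemma 1(ii) also gives
$$J\le\sum_is(v,y_i)\le2S+Mnw.\tag{13}$$
By (12), $nw^2+nw\tau^{2\eta}=o(J)$. Summing the identities in Lemma 1(i) now proves (i).

In particular, on $[\underline v,v_1+1]$,
$$S'\le-J/2\ \text{ where }S\le0,\qquad S'\le2S-J/2\ \text{ where }S\ge0.\tag{14}$$
So once $S$ is non-positive, it stays negative to the right. Together with (12), this proves (ii) and shows that $S(\widehat v)\le0$.

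By (13), $\widehat J\le Mne^{\widehat v}$. If $\widehat J$ is large, then $\widehat v\ge\underline v+1$, and so $S(\widehat v)=0$. For $0\le u\le1$, (14) gives $S(\widehat v+u)\le-\widehat Ju/2$. For $-1\le u\le0$, it gives $\frac d{du}\{e^{-2u}S(\widehat v+u)\}\le-\widehat J/2$, so that $S(\widehat v+u)\ge e^{-2}\widehat J|u|/2$. The upper bound in (iii) follows from (i) and Gronwall's inequality.

In (iv), Gronwall's inequality gives $|S(v'+u)|\lesssim(\varepsilon_n+|u|)J(v')$ for $|u|\le1$. Hence $S'(v'+u)\sim-J(v')$ for $|u|\le2\varepsilon_n$, and $S$ has a zero in that range.

For the expected versions, integrate the same pointwise inequalities before summing them. ∎

Let $\Omega(y)$ be the posterior mean of $\omega(v,y)$, with the posterior of $v$ computed from the whole data vector. The empirical Bayes rule rejects when $y_i>t^{\rm EB}=T(\widehat v)$. The full Bayes rule rejects when $\Omega(y_i)>\frac12$. We write $t^{\rm FB}$ for the root of $\Omega=\frac12$, whose existence is shown below in the cases where we use it.

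**Lemma 5.** *The following hold uniformly over regular vectors.*

*(i) $|\mathcal R^{\rm EB}|\le9\widehat J$. For every sufficiently large fixed $J_0$, the inequality $\widehat J<J_0$ implies $|\mathcal R^{\rm FB}|\le9e^4J_0$.*

*(ii) As $\widehat J\to\infty$,*
$$\widehat J\,(t^{\rm EB}-t^{\rm FB})=b-\tfrac32+\widehat J_3/\widehat J+o(1).$$

*(iii) Fix $k$. Let $\mathbf y$ and $\mathbf y'$ be regular vectors that differ in at most $k$ coordinates, and let $\widehat J(\mathbf y)$ exceed a sufficiently large constant. Then $\frac12\le\widehat J(\mathbf y')/\widehat J(\mathbf y)\le2$, and*
$$|t^{\rm EB}(\mathbf y)-t^{\rm EB}(\mathbf y')|\lesssim\frac1{\widehat J(\mathbf y)}\sum_i\min(|y_i-y_i'|,1).$$

*Proof.* (i) By Lemma 1(iii), $i\in\mathcal R^{\rm EB}$ implies $s(\widehat v,y_i)\ge\frac13$. This gives the first bound.

If $\widehat J<J_0$, choose $v_0>\widehat v$ with $J(v_0)=J_0$. By (12), $v_0+2<v_1$. By (12) and (14), $S\le-J_0/2$ on $[v_0+1,\bar v]$. If $J_0$ is large, the log posterior density therefore has slope at most $-3$ on that interval. So the posterior probability of $\{v>v_0+2\}$ is at most $e^{-3}$. For $i\in\mathcal R^{\rm FB}$ it follows that
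$$\tfrac12<\Omega(y_i)\le e^{-3}+s(v_0+2,y_i)+o(1).$$
Thus $s(v_0+2,y_i)\ge\frac13$, and $|\mathcal R^{\rm FB}|\le9J(v_0+2)\le9e^4J_0$.

(ii) Take any sequence of regular vectors with $\widehat J\to\infty$. Then $n\to\infty$, because $\widehat J\le n$. We may assume that $\widehat J_3/\widehat J\to\rho\in[0,1]$. The posterior density of $U=v-\widehat v$ is proportional to $e^{F(u)}$, where
$$F(u)=\int_{\widehat v}^{\widehat v+u}\{S+(\log\varpi)'\}.$$

**Step-1.** We first bound the tails. By Lemma 4(iii), $F(u)\le M-c\widehat Ju^2$ for $|u|\le1$. For $u<-1$ we have $F'\ge b/2$, because $S>0$ there. For $u>1$ we have $S\le-\min(\widehat J/2,\sqrt n)$, so $F'\le-1$. Hence the integral of $e^F$ over $|u|>1$ is $O(e^{-c\widehat J})$.

By Lemma 4(i) and (iii), $F(x/\widehat J^{1/2})\to-x^2/2$ for fixed $x$. So $\int e^F\sim(2\pi/\widehat J)^{1/2}$, and the posterior moments satisfy $E[|U|^k;|U|\le1]=O(\widehat J^{-k/2})$.

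**Step-2.** We next compute the posterior mean of $U$. By Lemma 4, $S''(\widehat v+u)=O(\widehat J)$ for $|u|\le1$, and $S''(\widehat v+u)=(2\rho-3+o(1))\widehat J$ when $u\to0$. Since $S(\widehat v)=0$, Taylor's formula gives
$$\widehat J^{1/2}\{F(x/\widehat J^{1/2})-F(-x/\widehat J^{1/2})\}\to2bx+(2\rho-3)x^3/3.$$
It also gives $|e^{F(u)}-e^{F(-u)}|\lesssim(u+\widehat Ju^3)e^{-c\widehat Ju^2}$ for $0\le u\le1$. By dominated convergence,
$$\widehat J\,E[U;|U|\le1]\to\int_0^\infty x\Big\{2bx+\frac{2\rho-3}3x^3\Big\}\phi(x)\,dx=b-\tfrac32+\rho.$$

**Step-3.** For $|u|\le1$ we have $s(\widehat v+u,t^{\rm EB})=\sigma(u)+o(1)$. By Lemma 1(iii), $\partial_v\omega(\widehat v,t^{\rm EB})\to\frac14$ and $\partial_v^2\omega(\widehat v+u,t^{\rm EB})=O(|u|)+o(1)$. Expanding $\omega(\widehat v+U,t^{\rm EB})$ and using the first two steps gives
$$\Omega(t^{\rm EB})=\frac12+\frac{b-\frac32+\rho+o(1)}{4\widehat J}.$$
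Also $\Omega'(y)\to\frac14$ uniformly for $|y-t^{\rm EB}|\le\widehat J^{-1/2}$, by Lemma 1(iii), Step-1 and the bound $0\le\partial_y\omega\le1$. So the strictly increasing function $\Omega$ crosses $\frac12$ at the asserted point.

(iii) Let $\varrho=\sum_i\min(|y_i-y_i'|,1)\le k$. By Lemma 1(i), the two score functions differ by $O(\varrho)$. By Lemma 4(iii), the score of $\mathbf y'$ therefore has a zero within $O(\varrho/\widehat J(\mathbf y))$ of $\widehat v(\mathbf y)$. By Lemma 4(ii), this zero is $\widehat v(\mathbf y')$. The conclusions follow because $T'$ is bounded and the two functions $J$ differ by at most $k$. ∎

### A.3 Results related to the uniform bound

*Proof of Theorem 1.* We prove a local version, which is needed later. Let $\mathcal A$ and $\mathcal A'$ be Borel sets such that $\mathcal A'$ contains every vector obtained from a vector in $\mathcal A$ by changing at most one coordinate. We claim that
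$$\mathbb E[|D_n|;\mathbf Y\in\mathcal A]\lesssim P(\mathbf Y\in\mathcal A')+n^{-1}.\tag{15}$$
The theorem is the case in which $\mathcal A$ is the whole space.

Fix a sufficiently large $J_0$. Since $|D_n|\le n$, the complement of $\mathcal G_1$ contributes $O(1/n)$ by Lemma 3. On $\mathcal G_1\cap\{\widehat J<J_0\}$, Lemma 5(i) bounds $|D_n|$ by a constant. It remains to treat $\mathcal B=\mathcal A\cap\mathcal G_1\cap\{\widehat J\ge J_0\}$.

Fix $i$ and condition on $\mathbf Y_{-i}=(Y_j)_{j\ne i}$. Let $A_i$ be the set of values of $y_i$ for which the full vector lies in $\mathcal B$ and the rules disagree on $H_{0i}$. Suppose that $A_i$ is not empty, and let $t^0$ and $J^0$ be the values of $t^{\rm EB}$ and $\widehat J$ at one of its points. Then, for every value of $y_i$, the full vector is regular and lies in $\mathcal A'$. By Lemma 5(iii), it also satisfies
$$|t^{\rm EB}-t^0|\le M/J^0\le1,\qquad J^0/2\le\widehat J\le2J^0.$$

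A disagreement places $y_i$ between the two cut-offs. By Lemma 5(ii), $A_i$ therefore lies in a subinterval of $[t^0-1,t^0+1]$ of length $O(1/J^0)$. By Lemma 2(i), the hazard rate of $Y_i$ is at most $2$ on $[t^0-1,t^0+1]$. Its density there is thus at most $2e^4P(Y_i>t^0+1)$, and
$$P(Y_i\in A_i\mid\mathbf Y_{-i})\lesssim P(Y_i>t^0+1\mid\mathbf Y_{-i})/J^0.$$
If $y_i>t^0+1$, then $i\in\mathcal R^{\rm EB}$, and $|\mathcal R^{\rm EB}|\le18J^0$ by Lemma 5(i). Consequently
$$P(Y_i\in A_i\mid\mathbf Y_{-i})\lesssim\mathbb E\Big[\frac{1\{i\in\mathcal R^{\rm EB},\,\mathbf Y\in\mathcal A'\}}{\max(|\mathcal R^{\rm EB}|,1)}\,\Big|\,\mathbf Y_{-i}\Big].$$
This inequality is trivial when $A_i$ is empty. Taking expectations and summing over $i$ gives $\mathbb E[|D_n|;\mathbf Y\in\mathcal B]\lesssim P(\mathbf Y\in\mathcal A')$, which proves (15). ∎

### A.4 Results related to the Poisson limit

Put $J_*=\bar J(v_*)$, $t_*=T(v_*)=\zeta_*^2/2$ and
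$$\Delta=b-\tfrac32+\bar J_3(v_*)/J_*.$$
Assume that $J_*\to\infty$. Then $v_*\in[\underline v+1,v_1]$ and $\bar S(v_*)=0$, by Lemma 4. Choose $\varepsilon\to0$ with $\varepsilon^2J_*\to\infty$.

Let $\mathcal E(\varepsilon)$ be the set of vectors for which $S(v_*)$, $J(v_*)$ and $J_3(v_*)$ are all within $\varepsilon J_*$ of their expectations. Each of the three has variance $O(J_*)$, by Lemma 1(i). Chebyshev's inequality gives $P(\mathbf Y\notin\mathcal E(\varepsilon))\lesssim(\varepsilon^2J_*)^{-1}$.

Let $\mathcal F=\mathcal G_0\cap\mathcal E(\varepsilon)$. By Lemmas 4(iv) and 5(ii), uniformly on $\mathcal F$,
$$\widehat J\sim J_*,\qquad t^{\rm EB}-t^{\rm FB}=\frac{\Delta+o(1)}{J_*},\qquad t^{\rm EB},t^{\rm FB}\in W:=[t_*-3\varepsilon,t_*+3\varepsilon].\tag{16}$$
Apply (15) with $\mathcal A=\mathcal E(\varepsilon)^c$ and $\mathcal A'=\mathcal E(\varepsilon/2)^c$. Together with Lemma 3 and $J_*\le n$, it gives
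$$\mathbb E[|D_n|;\mathbf Y\notin\mathcal F]\lesssim(\varepsilon^2J_*)^{-1}.\tag{17}$$

Fix $k\ge1$ and a set $I$ of $k$ indices. Given $(Y_j)_{j\notin I}$, let $A_I^+$ be the set of $(y_i)_{i\in I}$ for which the full vector lies in $\mathcal F$ and $I\subseteq\mathcal R^{\rm FB}\setminus\mathcal R^{\rm EB}$. Define $A_I^-$ in the same way, with the two rules exchanged.

**Lemma 6.** *The set $A_I^\pm$ is contained in a cube $V^k$, where $V$ is a possibly empty subinterval of $W$ of length $(\Delta^\pm+o(1))/J_*$. With probability $1-o(1)$, it also contains a cube of this form. The $o(1)$ terms are uniform in $I$ and in the conditioning variables.*

*Proof.* Suppose that $A_I^\pm$ is not empty, and let $t^0$ be the value of $t^{\rm EB}$ at one of its points. By Lemma 5(iii), $t^{\rm EB}=t^0+O(1/J_*)$ throughout $A_I^\pm$. By (16), every coordinate of every point of $A_I^\pm$ is then $t^0+O(1/J_*)$. A second application of Lemma 5(iii) gives $t^{\rm EB}=t^0+O(J_*^{-2})$ throughout $A_I^\pm$. The first assertion now follows from (16).

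For the second assertion, suppose that every choice of $(y_i)_{i\in I}$ gives a vector in $\mathcal F$. This event contains $\{\mathbf Y\in\mathcal G_k\cap\mathcal E(\varepsilon/2)\}$, so it has probability $1-o(1)$. Set all the coordinates in $I$ equal to $y$. By Lemma 5(iii) and (16), $t^{\rm EB}$ is a continuous function of $y$ with values in $W$, so it has a fixed point $t^0$. When all the coordinates in $I$ are $t^0+O(1/J_*)$, the same two results give
$$t^{\rm EB}=t^0+O(J_*^{-2}),\qquad t^{\rm FB}=t^0-(\Delta+o(1))/J_*.$$
This yields the required cube. ∎

*Proof of Theorem 2.* By Lemma 2(ii),
$$J_*=N_n\{\langle G\rangle+o(1)\},\qquad \bar J_3(v_*)=N_n\{\tfrac12\langle(1+r)G\rangle+o(1)\}.$$
Since $G$ is continuous and positive on $[0,1]$, it follows that $J_*\to\infty$ and
$$\Delta=b-1+\frac{\langle rG\rangle}{2\langle G\rangle}+o(1).$$
The same lemma shows that $\sum_i\sup_Wg_{\theta_{0i}}$ and $\sum_i\inf_Wg_{\theta_{0i}}$ both equal $N_n\{\langle1-r\rangle+o(1)\}$.

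The $k$th factorial moment of $D_n^\pm1\{\mathbf Y\in\mathcal F\}$ is the sum of $P((Y_i)_{i\in I}\in A_I^\pm)$ over ordered $k$-tuples $I$ of distinct indices. Bound each term above and below using Lemma 6 and independence. The densities are uniformly bounded on $W$, so adding the tuples with a repeated index changes either bound by $O(1/J_*)$. The factorial moment therefore equals
$$\Big(\frac{\Delta^\pm N_n\langle1-r\rangle}{J_*}\Big)^k+o(1)=(\mu_n^\pm)^k+o(1).$$
Taking $k=1$ and using (17) proves the formulas for the means.

The sequence $\mu_n$ is bounded, so we may assume that it converges to some $\mu$. By the method of factorial moments, and since $P(\mathbf Y\in\mathcal F)\to1$, the variable $D_n^\pm$ converges in law to $\mathrm{Poisson}(\mu^\pm)$. At least one of $\mu^+$ and $\mu^-$ is zero, which identifies the limit of $D_n$. For integer-valued variables, convergence in law implies convergence in total variation. ∎

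*Proof of Corollary 1.* (i) Take $v=-\frac12\log n$, $T=T(v)$ and $\theta=r\sqrt{2T}$. Then $Q_\theta(T)=w^{(1-r)^2+o(1)}$, so $w=o(Q_\theta(T))$. We have $E_\theta m\asymp Q_\theta(T)$. Indeed, the upper bound follows from Lemmas 1(i) and 2(ii), and the lower bound from $2m\ge s-Mw$ and $E_\theta s\ge Q_\theta(T)/3$.

Let $q_n$ be the smallest integer with $q_nE_\theta m+(n-q_n)E_0m\ge0$. Let $\boldsymbol\theta_0$ have $q_n$ coordinates equal to $\theta$ and all others equal to zero. By Lemma 2(iii),
$$q_nQ_\theta(T)\asymp nTQ_0(T)=n^{1/2+o(1)}.\tag{18}$$
Thus $q_n=n^{\{1+(1-r)^2\}/2+o(1)}$, and (C1) holds. Also $\bar S(v)=O(1)$ and $\bar J(v)\to\infty$, so Lemma 4(iv) gives $v_*=v+o(1)$.

By Lemma 2(i), replacing $T$ by $t_*$ changes the tail probabilities by a factor $1+o(1)$. So (18) shows that $N_n\to\infty$, and that the null coordinates have total weight $O(1/T)$ in $\langle\cdot\rangle$. Therefore
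$$\mu_n\to\frac{1-r}{G(r)}\Big(b-1+\frac r2\Big),$$
as required.

(ii) The function $G$ is log-convex and symmetric about $\frac12$, so $G\ge G(\frac12)=\pi/4$. Put $\bar r=\langle rG\rangle/\langle G\rangle$. For $b=1$,
$$0\le\mu_n\le\frac4\pi\,\frac{\langle(1-r)G\rangle}{\langle G\rangle}\,\frac{\bar r}2=\frac2\pi\,\bar r(1-\bar r)\le\frac1{2\pi}.$$
The assertions follow from Theorem 2 and from (i) with $r=\frac12$. ∎

### A.5 Results related to the two-groups model

*Proof of Theorem 3.*

**Step-1.** We first check that the preceding results apply under (5). The $Y_i$ are independent. Since $np/\log n\to\infty$, Chernoff's bound gives $\boldsymbol\theta\in l_0[q_n]$ with probability at least $1-n^{-2}$. So Lemma 3 holds with $2n^{-2}$ in place of $n^{-2}$, and its bounds on $\bar S$ and $\bar J$ hold by the same proof. The hazard rate of a mixture is a weighted average of the component hazard rates, so the proof of (15) is unchanged. Hence (16), (17) and Lemma 6 apply once we know that $J_*\to\infty$.

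**Step-2.** We now locate $v_*$. Put $\ell=\log(1/p)$ and $\gamma=2\{1-\Phi(\sqrt C)\}$. Assumption 2 gives $2\ell/\psi^2\to C$. Suppose that $v=-\ell+O(\log\ell)$, so that $T(v)\sim\ell$. Given $\theta_i\ne0$, we have $X_i\sim\mathcal N(0,1+\psi^2)$. Under this law, $P(Y_i>T(v))\to\gamma$ and $|Y_i-T(v)|\to\infty$ in probability. By Lemma 1(iii), the conditional means of $m$, $s^2$ and $s^3$ all tend to $\gamma$. Thus
$$\bar S(v)=n(1-p)E_0m+np\{\gamma+o(1)\}.$$
By Lemma 2(iii), this is positive at $v=-\ell$ and negative at $v=-\ell+\log\ell$. By Lemma 4(ii), $v_*$ lies between these values and $\bar S(v_*)=0$. Using Lemma 2(iii) again, we obtain
$$t_*\sim\ell,\qquad Q_0(t_*)\sim ap\gamma/\ell.$$
By Lemma 2(ii), the null coordinates contribute $O(np/\ell)$ to $J_*$ and to $\bar J_3(v_*)$. Therefore
$$J_*\sim\bar J_3(v_*)\sim np\gamma\to\infty,\qquad \Delta\to b-\tfrac12.$$
Since $np/\ell\to\infty$, we can choose $\varepsilon\to0$ with $\varepsilon^2J_*/\ell\to\infty$. The right side of (17) is then $o(1/\ell)$.

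**Step-3.** Given $\theta_i\ne0$, the density of $Y_i$ is $g(y)=x\phi(x)/y$, where $x=\sqrt{2y/(1+\psi^2)}$. Uniformly for $y\in W$, Step-2 gives
$$\frac{n(1-p)g_0(y)}{J_*}\sim\frac a\ell,\qquad \frac{np\,g(y)}{J_*}\sim\frac{\Lambda(C)}\ell.\tag{19}$$
Apply Lemma 6 with $k=1$, integrate the two densities in (19) separately, and use (17). The expected numbers of true nulls and of signals in $\mathcal R^{\rm FB}\setminus\mathcal R^{\rm EB}$ are, respectively,
$$\frac{(b-\frac12)^+\,a+o(1)}\ell\qquad\text{and}\qquad\frac{(b-\frac12)^+\,\Lambda(C)+o(1)}\ell.$$
For $\mathcal R^{\rm EB}\setminus\mathcal R^{\rm FB}$, the same formulas hold with $(b-\frac12)^-$. Adding the four quantities gives the expansion of $\mathbb E|D_n|$. Rejecting an additional true null raises the loss by one, and rejecting an additional signal lowers it by one. Combining the four quantities with these signs gives (7).

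Finally, Lemma 6 with $k=2$ and (19) give
$$\mathbb E[\,|D_n|(|D_n|-1);\mathbf Y\in\mathcal F\,]=O(\ell^{-2}).$$
Every integer $d\ge0$ satisfies $d-d(d-1)\le1\{d\ge1\}\le d$. Together with (17), this gives $P(D_n\ne0)=\mathbb E|D_n|+o(1/\ell)$, which proves (6). ∎
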